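# A Short Proof that Horseshoe Regression Outperforms Ridge Regression under Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Deb [2021] showed that horseshoe regression has smaller predictive risk than ridge regression when a few orthogonalized coefficients are large, the others vanish, and the singular values of the design and the two global shrinkage parameters lie in specified ranges. We give a short, self-contained proof of the full theorem. It rests on one observation: after a change of variable, the posterior density of the local scale, divided by a power function, is nonincreasing. This controls both the noise and the signal components, with no special functions, case analysis or numerical integration. The argument also lowers the bound on the risk of a noise component from at best $1.743\sigma^2$ to $1.5\sigma^2$, and it allows any bounded condition number and any $o(n)$ number of signals.

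## 1 Introduction

When predictors outnumber observations, a regression fit is usually stabilized by shrinkage. Ridge regression shrinks linearly, so it cannot suppress noise without also biasing large signals. The horseshoe prior of Carvalho et al. [2010] gives each coefficient its own heavy-tailed scale, which lets large signals escape. We compare the two methods in the model

$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n),\tag{1}$$

where $X$ is a fixed $n\times p$ matrix of rank $n$. The criterion is the predictive risk $\mathbb E\|y^*-X\hat\beta\|^2$, with $y^*$ an independent copy of $y$. For least squares it equals $2n\sigma^2$.

Bhadra et al. [2019] made this comparison when all singular values of $X$ equal one. The main theorem of Deb [2021, Theorem 6] admits unequal singular values. It gives conditions under which the horseshoe risk lies below $2n\sigma^2$ and the ridge risk lies above it. Nearly all the work in its proof goes into bounding Stein's unbiased risk estimate for the horseshoe.

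We replace that work by two elementary inequalities for the posterior mean, both obtained from the sign of a single derivative. No result about the horseshoe is assumed.

Section 2 fixes notation and reviews the earlier arguments. Section 3 states the results, Section 4 concludes, and the Appendix contains the proofs.

## 2 The setup and a review of earlier work

### 2.1 Shrinkage estimates as posterior means

Write the singular value decomposition as $X=UDW^\top$, with $U$ an orthogonal $n\times n$ matrix and $D=\mathrm{diag}(d_1,\dots,d_n)$, $d_i>0$. The orthogonalized coefficient is $\alpha=W^\top\beta$, and its least squares estimate is $\hat\alpha=D^{-1}U^\top y$. We use the standardized quantities

$$x_i=d_i\hat\alpha_i/\sigma,\qquad \mu_i=d_i\alpha_i/\sigma,$$

so that the $x_i\sim\mathcal N(\mu_i,1)$ are independent.

Both methods are posterior means under independent priors $\alpha_i\mid\lambda_i\sim\mathcal N(0,\sigma^2\tau^2\lambda_i^2)$, with $\sigma$ and $\tau$ nonrandom. Let $h_i(x_i)$ denote the posterior mean of $\mu_i$.

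1. **Ridge regression.** Here $\tau=\tau_R$ and $\lambda_i=1$. Thus $h_i(x)=(1-\kappa_i)x$, where $\kappa_i=1/(1+\tau_R^2d_i^2)$.

2. **Horseshoe regression.** Here $\tau=\tau_H$, and the $\lambda_i>0$ are independent with density $2/\{\pi(1+\lambda^2)\}$. With $\theta_i=1/(\tau_H^2d_i^2)$,

$$h_i(x)=x\,\mathbb E\left[\frac{\lambda_i^2}{\theta_i+\lambda_i^2}\,\middle|\,x_i=x\right].\tag{2}$$

### 2.2 Stein's unbiased risk estimate

The fitted vector is $\hat y=\sigma U(h_1(x_1),\dots,h_n(x_n))^\top$. Since $U$ is orthogonal, Stein's estimate of the predictive risk splits into components:

$$\|y-\hat y\|^2+2\sigma^2\sum_{i=1}^n\frac{\partial\hat y_i}{\partial y_i}=\sum_{i=1}^nT_i,\qquad T_i=\sigma^2\left\{(x_i-h_i(x_i))^2+2h_i'(x_i)\right\}.\tag{3}$$

We write $T_i^H$ and $T_i^R$ for the two methods. From now on, $\mathbb E$ denotes expectation under (1) with $\alpha$ fixed.

If $h_i$ is smooth and $h_i'$ grows at most polynomially, integration by parts gives $\mathbb E[(x_i-\mu_i)(h_i(x_i)-\mu_i)]=\mathbb E\,h_i'(x_i)$ (Stein [1981]). Expanding the square in (3) then yields

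$$\mathbb E(T_i)=\sigma^2\left\{1+\mathbb E\,(h_i(x_i)-\mu_i)^2\right\}.\tag{4}$$

### 2.3 Known bounds for horseshoe regression

Bhadra et al. [2019, Theorems 4.1, 4.2 and 4.4] express $T_i^H$ through moments of a compound confluent hypergeometric distribution, and bound it separately for large and small $|x_i|$. Their Theorem 5.1 deduces $\mathbb E(T_i^H)\le1.75\sigma^2$ for $\alpha_i=0$ and $\theta_i=1$. Its proof splits the expectation into three ranges and uses a convexity argument and numerically evaluated integrals.

Building on those results, Deb [2021, Theorem 5] treats $\alpha_i=0$ and $\theta_i\ge1$, obtaining

$$\mathbb E(T_i^H)\le\sigma^2F(\theta_i),\qquad F(\theta)=C_0+C_1\theta-C_2\theta^{-1}-C_3\theta^{-2},\tag{5}$$

with $(C_0,C_1,C_2,C_3)\approx(1.53,\,0.39,\,0.11,\,0.067)$. A second three-range argument (Lemma 1 there) shows that $\mathbb E(T_i^H)\to2\sigma^2$ as $|\alpha_i|\to\infty$.

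Our plan is instead that of van der Pas et al. [2014]: bound $|h_i(x)|$ for noise and $|x-h_i(x)|$ for signals. Their risk theorem concerns $\tau\to0$ and has unspecified constants, whereas the present problem needs an explicit constant for $\tau_Hd_i$ near one. That $|x-h_i(x)|$ is bounded goes back to Carvalho et al. [2010]. Kulkarni et al. [2026, Theorem 5] obtain the limiting risk at large signals for a general class of priors with regularly varying tails.

For $\theta_i=1$, the factor $h_i(x)/x$ is a ratio of Kummer functions; Segura [2024] discusses bounds on such ratios obtained from Riccati equations. Monotonicity inequalities for posterior integrals under half-Cauchy type priors are used by Maruyama and Matsuda [2023] to study minimaxity.

## 3 Main ideas and results

### 3.1 Predictive risk of horseshoe regression

In the variable $t=\lambda/\sqrt{\theta+\lambda^2}\in(0,1)$, the posterior density given $x$, divided by $t^{x^2}$, is nonincreasing whenever $\theta\ge1$. This has two consequences. The posterior lies stochastically below the density proportional to $t^{x^2}$, so noise is shrunk. Its normalizing constant is also at least polynomially large, so signals are not shrunk much.

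**Lemma 1.** *Let $h$ be the horseshoe rule (2) with parameter $\theta\ge1$. For every real $x$,*

$$\text{(a)}\quad h(x)^2\le\frac{x^2(1+x^2)}8,\qquad\qquad\text{(b)}\quad(x-h(x))^2\le8\theta.$$

**Theorem 1.** *Suppose that $\theta_i\ge1$. Then*

$$\mathbb E(T_i^H)\le\tfrac32\sigma^2\quad\text{if }\alpha_i=0,\qquad\qquad\mathbb E(T_i^H)\le(3+16\theta_i)\sigma^2\quad\text{for every }\alpha_i.$$

*Remark 1.* The proofs are in A.1 and A.2. That a monotone density ratio orders expectations is classical (Lehmann [1955]). Our contribution is the comparison with $t^{x^2}$ and its use for both kinds of component. The first bound of Theorem 1 improves (5) for every $\theta_i\ge1$, because $F$ is increasing and $F(1)\approx1.743$. The second is crude, but any bound free of $\alpha_i$ suffices when signals are few.

### 3.2 Comparison with ridge regression

In the main theorem, $\alpha$, the $d_i$, $\tau_H$ and $\tau_R$ may all depend on $n$.

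**Theorem 2.** *Fix $\eta\ge1$ and $K>0$. Suppose that $\alpha$ has $m=o(n)$ nonzero components, that $\|\alpha\|^2/n\to K\sigma^2$, and that*

$$\frac1{\eta\min_id_i^2}\le\tau_H^2\le\frac1{\max_id_i^2}.\tag{6}$$

*Suppose also that*

$$0<\tau_R^2\le\tau_H^2\left[\frac{Q}{B+1/\eta}-1\right],\quad\text{where}\quad Q=1+\frac K{2\eta\tau_H^2},\quad B=\sqrt{\frac1{\eta^2}+2\Big(1-\frac1\eta\Big)Q}.\tag{7}$$

*Then, for every $c\in(3/2,2)$ and all sufficiently large $n$,*

$$\frac1n\sum_{i=1}^n\mathbb E(T_i^H)<c\,\sigma^2<2\sigma^2<\frac1n\sum_{i=1}^n\mathbb E(T_i^R).$$

*Remark 2.* Theorem 6 of Deb [2021] is the special case in which $m$ is fixed and

$$\eta=\eta(A)=\sup\{\theta:F(\theta)\le A\},\qquad c=A+\delta,$$

for $1.743<A<2$ and $0<\delta<2-A$. These values are admissible: $\eta(A)$ is finite because $C_1>0$, condition (6) forces $\eta(A)\ge1$, and $3/2<A+\delta<2$. Conditions (6) and (7) are then exactly Deb's conditions on $\tau_H$ and $\tau_R$, and the conclusion is the same.

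Deb's assumption that every nonzero $|\alpha_i|$ diverges is not needed. Moreover, $\eta(A)$ is at most about $1.475$, whereas $\eta$ is arbitrary here.

*Remark 3.* The proof is in A.3. Its ridge half is Deb's calculation, shortened by checking (7) directly instead of solving a quadratic inequality.

## 4 Conclusion

The comparison between horseshoe and ridge regression needs only two facts about the horseshoe: its predictive risk is at most $1.5\sigma^2$ at a zero coefficient, and it is bounded elsewhere. One comparison of the posterior with a power density gives both. We have not optimized the constants. As in the original theorem, the global parameters are nonrandom; tuning them from the data would require a further argument.

## 5 References

A. Bhadra, J. Datta, Y. Li, N. G. Polson, and B. Willard. Prediction risk for the horseshoe regression. *Journal of Machine Learning Research*, 20(78):1–39, 2019.

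C. M. Carvalho, N. G. Polson, and J. G. Scott. The horseshoe estimator for sparse signals. *Biometrika*, 97(2):465–480, 2010.

N. Deb. *Some Contributions to Inference and Model Selection in High Dimensional Statistics*. M.Stat. dissertation, Indian Statistical Institute, Kolkata, 2021.

R. Kulkarni, A. DasGupta, and B. Vidakovic. Horseshoe-type shrinkage from ratio-generated priors. arXiv:2611.33330, 2026.

E. L. Lehmann. Ordered families of distributions. *Annals of Mathematical Statistics*, 26(3):399–419, 1955.

Y. Maruyama and T. Matsuda. Minimaxity under half-Cauchy type priors. arXiv:2308.09339, 2023.

J. Segura. On bounds for ratios of contiguous hypergeometric functions. arXiv:2408.05573, 2024.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

S. L. van der Pas, B. J. K. Kleijn, and A. W. van der Vaart. The horseshoe estimator: posterior concentration around nearly black vectors. *Electronic Journal of Statistics*, 8(2):2585–2618, 2014.

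## A Appendix

### A.1 Proof of Lemma 1

*Proof.* Under the prior, $x\mid\lambda\sim\mathcal N(0,1+\lambda^2/\theta)$. Put $t=\lambda/\sqrt{\theta+\lambda^2}$. The likelihood is then proportional to $\sqrt{1-t^2}\,e^{-x^2(1-t^2)/2}$, and

$$\frac{d\lambda}{1+\lambda^2}=\frac{\sqrt\theta\,dt}{\sqrt{1-t^2}\,\{1+(\theta-1)t^2\}}.$$

So $t$ has posterior density $g=f/\int_0^1f$, where

$$f(t)=\frac{e^{-x^2(1-t^2)/2}}{1+(\theta-1)t^2},\qquad\text{and}\qquad h(x)=x\int_0^1t^2g(t)\,dt.\tag{8}$$

The ratio $f(t)/t^{x^2}$ is nonincreasing on $(0,1]$, because

$$\frac{d}{dt}\log\frac{f(t)}{t^{x^2}}=x^2\Big(t-\frac1t\Big)-\frac{2(\theta-1)t}{1+(\theta-1)t^2}\le0.\tag{9}$$

(a) Consider the probability density $q(t)=(1+x^2)t^{x^2}$ on $(0,1)$. By (9), there is a $t_0\in[0,1]$ such that $g\ge q$ to its left and $g\le q$ to its right. Hence $\int_0^1(t^2-t_0^2)(g-q)\,dt\le0$, that is,

$$\int_0^1t^2g(t)\,dt\le\int_0^1t^2q(t)\,dt=\frac{1+x^2}{3+x^2}.$$

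Square this, multiply by $x^2$, and use $(3+x^2)^2=8(1+x^2)+(1-x^2)^2\ge8(1+x^2)$.

(b) By (9), $f(t)\ge f(1)\,t^{x^2}=t^{x^2}/\theta$, so $\int_0^1f\ge1/\{\theta(1+x^2)\}$. Writing $v=x^2(1-t^2)$, we get $g(t)\le\theta(1+x^2)e^{-v/2}$. By (8) and Jensen's inequality,

$$(x-h(x))^2\le\int_0^1x^2(1-t^2)^2g(t)\,dt\le\theta\int_0^1(v+v^2)e^{-v/2}\,dt\le8\theta.$$

The middle step uses $x^2(1+x^2)(1-t^2)^2=(1-t^2)v+v^2$. The last uses $e^{v/2}\ge v/2+v^2/8$. □

### A.2 Proof of Theorem 1

*Proof.* Differentiating (8) under the integral gives $h'(x)=\int_0^1t^2g\,dt+x^2\,\mathrm{Var}_g(t^2)\in[0,1+x^2]$, so (4) applies. If $\alpha_i=0$, then $x_i$ is standard normal, and Lemma 1(a) gives

$$\mathbb E\,h_i(x_i)^2\le\frac{\mathbb E\,x_i^2+\mathbb E\,x_i^4}8=\frac{1+3}8=\frac12.$$

For arbitrary $\alpha_i$, Lemma 1(b) gives

$$\mathbb E\,(h_i(x_i)-\mu_i)^2\le2\,\mathbb E\,(x_i-\mu_i)^2+2\,\mathbb E\,(x_i-h_i(x_i))^2\le2+16\theta_i.$$

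Substitute these bounds in (4). □

### A.3 Proof of Theorem 2

*Proof.* Condition (6) says that $1\le\theta_i\le\eta$ for all $i$. Since $m/n\to0$, Theorem 1 gives, for large $n$,

$$\frac1{n\sigma^2}\sum_{i=1}^n\mathbb E(T_i^H)\le\frac32+\frac mn(3+16\eta)<c.$$

For ridge regression, (3) gives $\mathbb E(T_i^R)/\sigma^2=\kappa_i^2(1+\mu_i^2)+2(1-\kappa_i)$. Put $\rho=\tau_R^2/\tau_H^2$ and $\kappa=1/(1+\rho)$. Then

$$\kappa_i=\frac{\theta_i}{\theta_i+\rho}\ge\kappa,\qquad1-\kappa_i=\frac\rho{\theta_i+\rho}\ge\frac{1-\kappa}\eta,\qquad\mu_i^2\ge\frac{\alpha_i^2}{\eta\tau_H^2\sigma^2}.$$

For large $n$ we have $\|\alpha\|^2/n>K\sigma^2/2$, so the average of $1+\mu_i^2$ exceeds $Q$. Therefore

$$\frac1{n\sigma^2}\sum_{i=1}^n\mathbb E(T_i^R)>Q\kappa^2+\frac{2(1-\kappa)}\eta.\tag{10}$$

Finally, (7) says that $Q\kappa-1/\eta\ge B$. Squaring and dividing by $Q$ gives $Q\kappa^2-2\kappa/\eta\ge2-2/\eta$. The right side of (10) is thus at least $2$. □
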